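# A Sharp Noise Threshold for Privately Persuading Stable Matching with Many Worlds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal who knows the state of the world can use private signals to keep a matching stable. Shaki, Gan and Kraus showed that doing so optimally is NP-hard, even after a sufficiently small perturbation of the agents' values. We determine how large the perturbation must be for the problem to become easy. In our setting there are $n$ agents per side, and adversarial values in $[0,1]$ receive independent uniform noise from $[-\epsilon,\epsilon]$. The prior is uniform on at least $\log^2 n$ worlds, and the principal's utility depends only on the matching. The threshold is $\epsilon=3+2\sqrt2$. Above it, with high probability, every perfect matching can be made stable with one private bit per agent. Below it, approximating the optimal utility to inverse-polynomial accuracy is PSPACE-hard under randomized reductions, even if stability is relaxed by the same amount. This relaxed problem is PSPACE-complete for $1<\epsilon<3+2\sqrt2$ and EXP-complete for $\epsilon<1/2$. For $1/2\le\epsilon\le1$ we only place it between the two classes.

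## 1 Introduction

In Bayesian persuasion (Kamenica and Gentzkow, 2011), an informed principal commits to a way of releasing information in order to influence other agents. In stable matching (Gale and Shapley, 1962), two groups must be paired so that no two agents would leave their partners for each other. Shaki, Gan and Kraus (2025) joined the two models. The agents' values depend on an unknown world, and the principal announces a matching together with signals under which it is stable.

Noise plays a central role in their results. With a constant number of worlds, an arbitrarily small uniform perturbation of the values makes public persuasion tractable. Private persuasion remains NP-hard, even with two worlds, provided the perturbation is small enough. We ask how far this hardness extends when worlds are plentiful, both in the size of the noise and in the complexity class. Table 1 gives the answers.

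| Noise | Complexity | Results |
|---|---|---|
| $0\le\epsilon<1/2$ | EXP-complete | Thm. 6.1, Lemma 3.1 |
| $1/2\le\epsilon\le1$ | PSPACE-hard, in EXP | Thm. 5.3, Lemma 3.1 |
| $1<\epsilon<3+2\sqrt2$ | PSPACE-complete | Thms. 5.3, 5.5 |
| $\epsilon>3+2\sqrt2$ | P | Thm. 4.1 |

*Table 1. Approximate private persuasion (Definition 2.2) with a uniform prior, at least $\log^2 n$ worlds, and a world-independent principal's utility. Reductions are randomized, and algorithms succeed with high probability over the noise.*

**Motivation.** Values in a real market have an idiosyncratic part: the same traffic pattern affects each driver and passenger differently. A platform that observes these shocks can do more than tolerate them. It can tell an agent that her partner is unusually good today. The question is when this resource is large enough to override any structure in the preferences.

### 1.1 Challenges and Contributions

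Shaki et al. obtain robustness by building an instance in which small perturbations preserve the relevant preference orders. This method cannot reach our threshold, where the noise interval is more than eleven times as long as the range of the base values. Nor can we simply average the noise away, because the principal sees it and conditions on it.

- **Large noise.** For $\epsilon>3+2\sqrt2$, a simple policy keeps one whole side of the market content at all times, whatever the matching. The principal then only needs a maximum-weight matching.

- **Hardness up to the threshold.** Our main result is PSPACE-hardness for every smaller positive $\epsilon$. We build a market in which the principal must use almost all the favorable noise. Whether she has enough depends on the outcome of an interactive proof.

- **Polynomial space.** For $\epsilon>1$, every agent has a belief under which her partner is her favorite. Rare violations of stability can then be repaired, which gives a matching upper bound.

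- **Small noise.** For $\epsilon<1/2$, the problem is EXP-complete, and positive utility can require $2^{n^{\Omega(1)}}$ signals. Without noise the reduction is deterministic, so private persuasion is unconditionally not in P.

Our hard instances have polynomially many worlds, so they do not subsume the two-world theorem of Shaki et al.

### 1.2 Related Work

The closest work is Shaki et al. (2025), from which we take the model and the noise distribution. We know of no earlier lower bound beyond NP-hardness in this model. Our analysis is smoothed in the sense of Spielman and Teng (2004). Boodaghians et al. (2020) proved that two-player Nash equilibrium remains PPAD-hard under constant noise, and we borrow their idea of replicating a hard instance. Our approximation notion follows the bi-criteria approach of Castiglioni, Celli and Gatti (2023). Peng and Garg (2024) and Ronen, Ravi and Kraus (2026) study noisy or perturbed matching markets without signal design.

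Correlating private signals so that someone is always persuaded is a known device (Dughmi and Xu, 2017; Arieli and Babichenko, 2019), and Theorem 4.1 applies it to the two sides of a market. Our infeasibility proofs are agreement and no-trade arguments in the tradition of Aumann (1976) and Arieli et al. (2021). The chains of overlapping signals recall the electronic mail game of Rubinstein (1989). Feigenbaum, Koller and Shor (1995) showed that succinct zero-sum games are EXP-complete. Solving exponentially large games approximately in polynomial space by multiplicative weights is also an established technique (e.g., Gutoski and Wu, 2013).

## 2 Preliminaries

There are two sides $A$ and $B$, each with $n$ agents. A world $\omega$ is drawn uniformly from a finite set $\Omega$. Agent $x$ has value $v_x(y\mid\omega)$ for each $y$ on the other side. All matchings are perfect, and $M(x)$ is the partner of $x$ in $M$. The principal receives $u(M)=\sum_{(a,b)\in M}u(a,b)$, with rational $u(a,b)\in[0,1]$.

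A *private policy* $\sigma$ assigns to each world a finitely supported distribution over pairs $(g,M)$, where $g=(g_x)_x$ is a signal profile. Agent $x$ observes $(g_x,M)$ and forms a posterior $p_x$. An *outcome* is a triple $(\omega,g,M)$ of positive probability. For a function $f$ on $\Omega$, we write $f(p)$ for its mean under a belief $p$. The *gain* of $x$ from $y$ is $v_x(y\mid p_x)-v_x(M(x)\mid p_x)$.

**Definition 2.1 (Stable policy).** A policy is *$\delta$-stable* if in no outcome do two agents both gain more than $\delta$ from each other. The best expected utility of such a policy is $\mathrm{OPT}_\delta$. The case $\delta=0$ is the stability notion of Shaki et al., and we write $\mathrm{OPT}=\mathrm{OPT}_0$.

### 2.1 Stable Matching in a Perturbed World

Fix a rational $\epsilon\ge0$. Implicit constants may depend on it.

**Definition 2.2 (The problem $\mathrm{SP}(\epsilon)$).** An adversary chooses $n$, a set of $|\Omega|\ge\log^2n$ worlds, utilities $u$, *base values* $\bar v_x(y\mid\omega)\in[0,1]$, and an integer $1/\delta$ written in unary. The actual values are
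$$v_x(y\mid\omega)=\bar v_x(y\mid\omega)+\xi_{xy}(\omega),$$
where the $\xi_{xy}(\omega)$ are independent and uniform on $[-\epsilon,\epsilon]$. Given $v$, $u$ and $\delta$, an algorithm must output, with probability at least $3/4$, a number in $[\mathrm{OPT}-\delta,\ \mathrm{OPT}_\delta]$.

Digits of $v$ are read, or sampled, on demand. Hardness refers to randomized polynomial-time reductions. Since $\mathrm{OPT}$ is a valid output, our lower bounds also apply to computing it exactly.

Throughout, $\xi$ denotes a uniform variable on $[-\epsilon,\epsilon]$. For $\epsilon>0$ and $|c|\le\epsilon$, put
$$F(c)=\mathbb E(\xi-c)_+=\frac{(\epsilon-c)^2}{4\epsilon}.$$
Its fixed point is $s=(3-2\sqrt2)\,\epsilon$. Our threshold is the noise level at which $s=1$.

**Observation 2.3.** For $\gamma\in(0,1/2)$, rounding beliefs to a grid of size $\exp(O(|\Omega|\log(|\Omega|/\gamma)))$ changes every $\xi_{xy}(p)$ by at most $\gamma$. For fixed beliefs, the events $\xi_{xy}(p_x)\ge0$ are independent over ordered pairs $(x,y)$. By symmetry, each has probability at least $1/2$.

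**An Example.** Let $\epsilon=6$, and suppose there are enough worlds that empirical averages are close to expectations. An agent has base value $0$ for her partner and $1$ for everyone else. Send her a signal with probability $1$ when her partner's value is at least $1$, and with probability $1/2$ otherwise. On receiving it she values her partner at about $35/34$ and everyone else at about $1$. So she is content at least half of the time in every world.

## 3 Structure of Private Policies

A *recommendation* is a matching $M$ together with a set $S_x$ of opposite-side agents for each $x$, such that $b\in S_a$ or $a\in S_b$ for every $(a,b)\in A\times B$. There are $2^{O(n^2)}$ recommendations. For a policy $\sigma$ that draws a recommendation and sends $S_x$ to $x$, and for $y\in S$, define
$$E_\sigma(x,M,S,y)=\mathbb E\big[(v_x(y\mid\omega)-v_x(M(x)\mid\omega))\,\mathbf 1\{x\text{ observes }(S,M)\}\big].$$
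The following is a variant of the revelation principle of Shaki et al.

**Lemma 3.1.** $\mathrm{OPT}_\delta$ is the maximum utility of such a policy subject to $E_\sigma(x,M,S,y)\le\delta\Pr[x\text{ observes }(S,M)]$ for all indices. Hence $\mathrm{SP}(\epsilon)$ can be solved in time $2^{O(n^2)}$ times a polynomial in the input size.

*Proof.* The constraints imply $\delta$-stability. Conversely, take a $\delta$-stable policy and replace each agent's signal by the set of agents from whom she gains at most $\delta$. This yields recommendations. Each new posterior is an average of old ones that share this set, so the constraints hold.

The maximization is a linear program. To solve $\mathrm{SP}(\epsilon)$, truncate the values to within $\delta/4$ and solve it with tolerance $\delta/2$. ∎

In particular, algorithms may assume that $n$ exceeds any given constant.

**Observation 3.2.** Suppose a measure on triples $(\omega,g,M)$ gives each world mass at most $1/|\Omega|$ and is $\delta$-stable under its own posteriors. Then it extends to a $\delta$-stable policy with no less utility. On the remaining mass, reveal the world through fresh signals and select a stable matching for that world.

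## 4 Large Noise

**Theorem 4.1.** Let $\epsilon>3+2\sqrt2$. With probability at least $1-2n^3e^{-c|\Omega|}$, for a constant $c>0$, every matching $M$ is selected with certainty by some stable policy with two signals per agent. Hence $\mathrm{SP}(\epsilon)$ is solvable in polynomial time.

*Proof.* A hidden fair coin picks a side, and every agent on that side receives $\star$. An agent $x$ on the other side receives $\star$ if $v_x(M(x)\mid\omega)\ge1$, and a blank signal otherwise. Every pair contains a recipient of $\star$, so it suffices to show that recipients have no positive gain.

Fix $x$ and $y\ne M(x)$. In a given world, let $v=v_x(M(x)\mid\omega)$, and let $\xi$ and $\xi'$ be the noise in the values for $M(x)$ and $y$. The signal $\star$ has probability $w/2$, where $w=1+\mathbf 1\{v\ge1\}$. Since $v\ge\xi$,
$$w\,(v_x(y\mid\omega)-v)\le w\xi'+(1-v)-(v-1)_+\le w\xi'+1-\xi-(\xi-1)_+.$$
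The right-hand sides are bounded and independent across worlds. Their mean is $1-F(1)$, which is negative because $(\epsilon-1)^2>4\epsilon$. By Hoeffding's inequality their sum is negative except with probability $e^{-c|\Omega|}$.

A union bound over the triples $(x,M(x),y)$ covers all matchings. On this event $\mathrm{OPT}=\max_Mu(M)$, which is an assignment problem. ∎

## 5 Moderate Noise

If all base gains are slightly above $s$, the policy of Theorem 4.1 narrowly fails, even with the best cutoff. In our construction the principal can make up the shortfall only through outcomes in which both sides are partly content, in complementary ways. We first isolate the combinatorial part of this task.

### 5.1 Rule Systems

**Definition 5.1 (Rule system).** A rule system consists of a set $\Pi$ of propositions, a set $W$, a set of *costs* $\ell:W\to[-1,1]$, and a list of rules, all finite. A *label* holds some of the propositions and accepts some of the costs. There are three kinds of *conditions* on a label:

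- $\mathrm{Avoid}(\pi)$: it does not hold $\pi$.
- $\mathrm{Meet}(Q)$, for $Q\subseteq\Pi$: it holds a member of $Q$.
- $\mathrm{Accept}(\ell)$: it accepts $\ell$.

A *rule* is a pair of conditions, one for each side. Labels $L_A,L_B$ are *compatible* if, for every rule, at least one of them satisfies its condition. A label is *viable* for a side if it is compatible with some label for the other side.

**Lemma 5.2.** For every language in PSPACE, an input can be mapped in polynomial time to a rule system of size $\mathrm{poly}(m)$, where $m=|\Pi|$ is at least the input length, with the following properties.

- **(Yes)** If the input is in the language, there is a joint distribution of compatible labels $L_A,L_B$ and a uniform $w\in W$ such that $\mathbb E[\ell(w)\mid L_X]\le0$ for both sides $X$ and every $\ell$ accepted by $L_X$.
- **(No)** Otherwise, there is a function $\Phi:W\to[0,1]$ of mean at least $m^{-2}$. Moreover, each label $L$ viable for $X$ has a convex combination $\varphi_{X,L}$ of its accepted costs, such that $\varphi_{A,L_A}+\varphi_{B,L_B}\ge\Phi$ pointwise for all compatible pairs.

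The proof is in the appendix.

### 5.2 Hardness up to the Threshold

**Theorem 5.3.** For $0<\epsilon<3+2\sqrt2$, $\mathrm{SP}(\epsilon)$ is PSPACE-hard. It is hard even to distinguish $\mathrm{OPT}=n$ from $\mathrm{OPT}_\delta\le n-2\delta$.

*Proof.* Take the system of Lemma 5.2, with $J$ rules and $m$ sufficiently large.

**Parameters.** We have $0<s<1$. Fix a positive rational $\Delta\le\min(s,1-s)/10$ and put
$$\tau=m^{-14},\qquad\kappa=\frac{\Delta}{2m^2},\qquad\zeta=\frac{\tau\kappa}{100m^2}=\Theta(m^{-18}),\qquad\delta=\gamma=m^{-19}.$$
We choose rationals $c\in[s-\Delta,s+\Delta]$ and $\beta=\Theta(\sqrt\tau)$ so that both of the following lie in $[\zeta,2\zeta]$:
$$
\begin{aligned}
S_1&=\beta^2/\epsilon-\tau D,\qquad\text{where } D=\mathbb E[(c-\xi)\mathbf 1\{\xi\le c+2\Delta\}]\ge c,\\
S_2&=-c+\mathbb E[(\xi-c-\beta)\mathbf 1\{\xi>c+2\beta\}]+\tau\,\mathbb E[(\xi-c-\Delta)\mathbf 1\{\xi>c+2\Delta\}].
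\end{aligned}
$$
To do so, solve $S_1=3\zeta/2$ for $\beta$ as a function of $c$. Then $S_2=F(c)-c+O(\sqrt\tau)$, so $S_2-3\zeta/2$ changes sign on $[s-\Delta,s+\Delta]$. Bisection and rounding give $c$ and $\beta$ in polynomial time.

**Reduction.** The *base worlds* are of two kinds. Each side $X$ has *rest worlds* $(X,\pi,\pm)$ for $\pi\in\Pi$, each of weight $1/(2m)$. The *work worlds* are the elements of $W$, each of weight $\tau/|W|$. The total weight is $2+\tau$. The set $\Omega$ contains polynomially many copies of each base world, in proportion to its weight, and at least $\gamma^{-3}$ of each.

Let $H_X$ equal $c+\beta$ on the rest worlds of $X$, $c$ on those of the other side, and $c+\Delta$ on $W$. For side $X$, each condition has a *test*, which is a function of the base world.

- The test of $\mathrm{Accept}(\ell)$ is $c+\kappa\ell$, with $\ell=0$ outside $W$.
- Let $e=\mathbf 1_{\{\pi\}}$ for $\mathrm{Avoid}(\pi)$ and $e=-\mathbf 1_Q$ for $\mathrm{Meet}(Q)$, as vectors in $\mathbb R^\Pi$. The test equals $H_X\pm\Delta e_{\pi'}$ at $(X,\pi',\pm)$ and $H_X$ elsewhere.

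All tests take values in $[0,1]$.

Let $n=(J|\Omega|)^4$ and fix a matching $M^*$. The principal gets $1$ for each pair in $M^*$ and $0$ for other pairs. Partners in $M^*$ have base value $0$ for each other. Every other pair is independently assigned a uniformly random rule. Each member's base value for the other is the test of her side's condition in that rule. Write $\xi_x=\xi_{x,M^*(x)}$.

The following events hold with probability $1-o(1)$.

- **(E1)** Take any $x$, any $y\ne M^*(x)$, and any of the four intervals $I$ cut out by $c$, $c+2\beta$ and $c+2\Delta$. Over the copies of any base world, the averages of $\mathbf 1\{\xi_x\in I\}$, $\xi_x\mathbf 1\{\xi_x\in I\}$ and $\xi_{xy}\mathbf 1\{\xi_x\in I\}$ are within $\gamma$ of their expectations.
- **(E2)** In every world and on each side, the empirical distribution function of the $\xi_x$ is within $\gamma$ of that of $\xi$.
- **(E3)** Take any rule, any $\sqrt n$ agents from each side, and any beliefs for them. Some pair $(a,b)$ among them is assigned that rule and has $\xi_{ab}(p_a),\xi_{ba}(p_b)\ge-\gamma$.

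The first two follow from the Hoeffding and Dvoretzky–Kiefer–Wolfowitz inequalities. For (E3), let $N$ be the size of the grid in Observation 2.3. The failure probability is at most
$$J\,(nN)^{2\sqrt n}\Big(1-\frac1{4J}\Big)^{n-\sqrt n}=o(1),$$
because $J\log(nN)=o(\sqrt n)$.

**Claim (1).** *In the Yes case, $\mathrm{OPT}=n$.*

The policy always selects $M^*$. Let $P_L=\Pr[L_X=L]$ and $\vartheta=2m\beta/\Delta$, so that $\vartheta m=O(m^{-5})$. Put $z_\pi(L)=m$ if $L$ holds $\pi$, and $z_\pi(L)=-1$ otherwise. An agent $x$ on side $X$ is signaled as follows.

- In a rest world of the other side, she receives $\star$.
- In a work world $w$, the principal draws one pair $(L_A,L_B)$ conditional on $w$. The agent receives $\star$ if $\xi_x>c+2\Delta$, and $L_X$ otherwise.
- In $(X,\pi,\pm)$, she receives $\star$ if $\xi_x>c+2\beta$. If $c<\xi_x\le c+2\beta$, she receives each label $L$ with probability $P_L(1\pm\vartheta z_\pi(L))/(1+\vartheta m)$. In the remaining cases she receives a blank signal.

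In every outcome, every pair outside $M^*$ has a member who receives $\star$ or a label satisfying her condition. It suffices to show that this member's gain is nonpositive.

Define the *surplus* of a signal against a test $T$ as $(2+\tau)\,\mathbb E[(\xi_x-T)\mathbf 1\{\text{signal}\}]$, computed as if $\xi_x$ were exactly uniform in each base world. By (E1), the actual gain times $(2+\tau)\Pr[\text{signal}]$ equals minus the surplus, up to $O(\gamma)$ for $\star$ and $O(\gamma P_L)$ for $L$. As $\gamma=o(\zeta)$, surpluses of $\zeta$ and $\zeta P_L/2$ are enough.

The surplus of $\star$ against $H_X$ is $S_2\ge\zeta$. The terms $\pm\Delta e_\pi$ cancel, and $c+\kappa\ell\le H_X$. So the same bound holds against every test.

Next, $\mathbb E[(\xi-c)\mathbf 1\{c<\xi\le c+2\beta\}]=\beta^2/\epsilon$. The surplus of $L$ against the constant $c$ is therefore
$$P_L\Big(\frac{\beta^2}{\epsilon(1+\vartheta m)}-\tau D\Big)\ge P_L\big(S_1-O(m^{-19})\big)\ge\zeta P_L/2.$$
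Passing from $c$ to the test of an accepted cost does not reduce the surplus, by (Yes).

If $L$ satisfies an Avoid or Meet condition with vector $e$, then $e\cdot z(L)\le-1$. Passing from $c$ to its test reduces the surplus by at most
$$P_L\left[\frac{\beta}{\epsilon(1+\vartheta m)}\Big(\beta+\frac{\Delta\vartheta}{m}\,e\cdot z(L)\Big)+\tau\Delta\right]\le P_L\Big[-\frac{\beta^2}{2\epsilon}+\tau\Delta\Big]\le0,$$
where we used $\beta^2/\epsilon\ge\tau D\ge2\tau\Delta$. This proves the claim.

**Claim (2).** *In the No case, $\mathrm{OPT}_\gamma\le n-2\gamma$.*

Fix a $\gamma$-stable policy and consider its outcomes with matching $M^*$. Agent $x$ *passes* a test $T$ of her side if $T(p_x)-\xi_x(p_x)\le2\gamma$. Her label $L_x$ holds the propositions whose Avoid tests she fails, and accepts the costs whose tests she passes.

Call $x$ *heavy* if, for some possibly empty $Q$, she passes the test of $\mathrm{Meet}(Q)$ and those of $\mathrm{Avoid}(\pi)$ for all $\pi\in Q$. These tests average to $H_X$. Otherwise call her *light*. A light agent's label satisfies every condition whose test she passes. Define
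$$\Psi_x=\begin{cases}\xi_x-H_X&\text{if $x$ is heavy},\\ \tfrac12(\xi_x-c-\kappa\varphi_{X,L_x})&\text{if $x$ is light and $L_x$ is viable},\\0&\text{otherwise},\end{cases}$$
evaluated at the true world. Given her observation, $\Psi_x$ has mean at least $-2\gamma$. Hence $\Psi=\frac1n\sum_x\Psi_x$ satisfies
$$\mathbb E[\Psi\,\mathbf 1\{M=M^*\}]\ge-4\gamma.\tag{1}$$

We now bound $\Psi$ in a single outcome. By (E3) and $\gamma$-stability, each rule has a side on which fewer than $\sqrt n$ agents fail its test. Discard these agents, for every rule. At most $J\sqrt n\le\gamma n$ agents are discarded. Any two remaining light agents on opposite sides have compatible labels. There are two cases:

- (i) all remaining agents on some side are heavy;
- (ii) both sides have a remaining light agent.

By (E2), the average over a side of any $1$-Lipschitz function of $\xi_x$ is within $O(\gamma)$ of its expectation. For $0\le g\le H$ and $2H-g\le\epsilon$,
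$$\mathbb E\max\Big\{\xi-H,\frac{\xi-g}2\Big\}=\frac{F(2H-g)-g}2,\qquad\mathbb E\max\Big\{0,\xi-H,\frac{\xi-g}2\Big\}=\frac{F(2H-g)+F(g)}2.\tag{2}$$
Up to $O(\gamma)$, the heavy side in case (i) contributes $-H_X$, and the second formula bounds the other side. In case (ii), the first formula bounds both sides. We show that $\Psi\le V+O(\gamma)$, where
$$V=\begin{cases}\tfrac12\big(F(c)+F(c+2\beta)\big)-c&\text{in a rest world},\\[2pt] F(c+2\Delta)-c-\kappa\Phi(w)/4+\kappa^2/(4\epsilon)&\text{in a work world }w.\end{cases}$$
Note that $F$ is decreasing and $\frac12$-Lipschitz on $[0,\epsilon]$.

*A rest world of $X$.* Apply (2) with $g=c$. Case (ii) gives exactly $V$, and so does case (i) when the other side is heavy. When $X$ is heavy, we get $F(c)-c-\beta\le V$.

*A work world, case (i).* Apply (2) with $g=c-\kappa$. We get
$$\frac{F(c+2\Delta+\kappa)+F(c-\kappa)}2-c-\Delta\le F(c+2\Delta)-c-\frac\Delta2+\frac\kappa4\le V.$$

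*A work world, case (ii).* Let $t_X$ be the minimum of $\kappa\varphi_{X,L_x}(w)$ over the remaining light agents of $X$. Then $|t_X|\le\kappa$, and $t_A+t_B\ge\kappa\Phi(w)\ge0$ by (No). Apply (2) with $g=c+t_X$ and expand the quadratic $F$. We get
$$F(c+2\Delta)-c-\frac{\Pr[\xi\le c+2\Delta]}2\,(t_A+t_B)+\frac{t_A^2+t_B^2}{8\epsilon}\le V.$$

It remains to average $V$ over the prior. We use the identities
$$\beta^2/\epsilon=F(c)-F(c+2\beta)-2\beta\Pr[\xi>c+2\beta],\qquad D=c+F(c+2\Delta)+2\Delta\Pr[\xi>c+2\Delta].$$
They give
$$F(c)+F(c+2\beta)-2c+\tau\big(F(c+2\Delta)-c\big)=S_1+2S_2\le6\zeta.$$
Since $\Delta\le\epsilon$, it follows that
$$(2+\tau)\,\mathbb EV\le6\zeta-\frac{\tau\kappa}{4m^2}+\frac{\tau\kappa}{8m^2}\le-6\zeta.$$
As $V$ is bounded, (1) now yields $-4\gamma\le-2\zeta+O(\gamma+\Pr[M\ne M^*])$. So $\Pr[M\ne M^*]\ge2\gamma$ for large $m$. Every other matching has utility at most $n-1$, which proves the claim and the theorem. ∎

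### 5.3 Polynomial Space for $\epsilon>1$

For a policy $\sigma$ over recommendations, let $\mathrm{viol}(\sigma)$ be the sum of the positive parts of all $E_\sigma(x,M,S,y)$. Let $u(\sigma)$ be its expected utility.

**Lemma 5.4.** Suppose that for all $x,y$ on opposite sides there is a belief $p_{xy}$ under which $x$ weakly ranks $y$ first. Then, for an explicit $\Lambda=\mathrm{poly}(n,|\Omega|,1/\delta)$, every $\sigma$ satisfies
$$u(\sigma)-\Lambda\,\mathrm{viol}(\sigma)\le\mathrm{OPT}_\delta+\delta/2.$$

*Proof.* All gains are at most $G=1+2\epsilon$. Put $\beta=\delta/(4n^2G|\Omega|)$, $\tau=\beta\delta/(2G)$ and $\Lambda=2n/(\delta\tau)$.

Call an observation $(S,M)$ of $x$ *bad* if she gains more than $\delta/2$ from a member of $S$. The expected number of agents with bad observations is at most $2\,\mathrm{viol}(\sigma)/\delta$. Delete every matching conditional on which this expected number exceeds $\tau$. This loses utility at most $\Lambda\,\mathrm{viol}(\sigma)$. It changes no remaining posterior, since matchings are public. Replace all bad signals by $\star$, and call the resulting measure $\nu$.

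For each $x$, form $\nu_x$ from $\nu$ by overwriting the signal of $x$ with $\star$ and redrawing the world from $p_{x,M(x)}$. Consider $\nu'=\nu+\beta\sum_x\nu_x$.

The mass of an observation $(S,M)$ grows by a fraction of at most $2n\beta$. So gains from members of $S$ are at most $\delta/2+2n\beta G\le\delta$. The observation $(\star,M)$ of $x$ gets mass $\beta\nu(M)$ from $\beta\nu_x$, on which all her expected gains are nonpositive. It gets at most $2\tau\nu(M)$ from elsewhere. Her gains are thus at most $2\tau G/\beta=\delta$.

Hence $\nu'$ is $\delta$-stable. Divide it by $1+2n\beta|\Omega|$ and apply Observation 3.2. The resulting utility is at least that of $\nu$ minus $2n^2\beta|\Omega|\le\delta/2$. ∎

**Theorem 5.5.** For $\epsilon>1$, $\mathrm{SP}(\epsilon)$ is solvable in polynomial space.

*Proof.* Let $p_{xy}$ be uniform on the worlds with $\xi_{xy}\ge(1+\epsilon)/2$. Except with probability $n^3e^{-\Omega(|\Omega|)}=o(1)$, each such set contains a constant fraction of the worlds, and $\xi_{xy'}(p_{xy})\le(\epsilon-1)/2$ for all $y'\ne y$. Then $v_x(y'\mid p_{xy})\le(1+\epsilon)/2\le v_x(y\mid p_{xy})$, so Lemma 5.4 applies. With Lemma 3.1, it gives
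$$\mathrm{OPT}\le Z:=\max_\sigma\big(u(\sigma)-\Lambda\,\mathrm{viol}(\sigma)\big)\le\mathrm{OPT}_\delta+\delta/2.$$
It suffices to estimate $Z$ within $\delta/4$ and subtract $3\delta/4$. We first truncate the values to polynomially many bits, changing $Z$ by at most $\delta/8$.

The objective equals $\min_\lambda\mathbb E_\sigma R_\lambda$. Here $\lambda$ assigns a bit to each index $(x,M,S,y)$, and for a recommendation $r=(M,(S_x)_x)$,
$$R_\lambda(\omega,r)=u(M)-\Lambda\sum_x\sum_{y\in S_x}\lambda(x,M,S_x,y)\big(v_x(y\mid\omega)-v_x(M(x)\mid\omega)\big).$$
We have $|R_\lambda|\le C$ for a polynomial $C$. Put $\eta=\delta/(16C)$. In round $t$, let $\sigma_t(r\mid\omega)$ be proportional to $\prod_{j<t}(1+\eta R_{\lambda_j}(\omega,r)/C)$. Let $\lambda_t$ mark the indices at which $E_{\sigma_t}>0$.

With $N$ options and rewards in $[-1,1]$, this update has average regret at most $\eta+\ln N/(\eta T)$ after $T$ rounds (Arora, Hazan and Kale, 2012). Apply this in each world, with $\ln N=O(n^2)$ and $T=\lceil\ln N/\eta^2\rceil$. Since $\lambda_t$ is a minimizer for $\sigma_t$, the average objective value of $\sigma_1,\dots,\sigma_T$ lies in $[Z-\delta/8,Z]$.

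A bit of $\lambda_t$, or the objective value of $\sigma_t$, can be computed by enumeration, recomputing bits of earlier $\lambda_j$ whenever they are needed. All numbers have polynomially many bits, and the recursion has depth $T$. So polynomial space suffices. ∎

## 6 Small Noise

When $\epsilon<1/2$, noise cannot reverse the strongest preferences. We can then create agents who are never fully content, and use them to enforce constraints in every outcome, however rare.

**Theorem 6.1.** For $0\le\epsilon<1/2$, $\mathrm{SP}(\epsilon)$ is EXP-hard. It is hard even to distinguish $\mathrm{OPT}\ge2\delta$ from $\mathrm{OPT}_\delta=0$. For $\epsilon=0$ the reduction is deterministic.

By the time hierarchy theorem, no polynomial-time algorithm decides whether a private policy can earn positive utility in the unperturbed model. The construction also separates private from public policies, which need at most $|\Omega|$ signals (see Shaki et al., 2025, Section 5.3).

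**Corollary 6.2.** For $0\le\epsilon<1/2$ and large $k$, there is a base instance of size $\mathrm{poly}(k)$ for which the following holds with probability $1-o(1)$. We have $\mathrm{OPT}>0$, and every stable policy with positive utility uses at least $2^{k-1}$ signals for some agent.

Both proofs are in the appendix.

## 7 Conclusion

With a uniform prior on many worlds and a world-independent utility, private persuasion stays hard until the noise reaches $3+2\sqrt2$ times the range of the base values. Beyond that point, stability places no restriction on the matching.

We have not located the change from EXP to PSPACE within $[1/2,1]$. Our lower bounds use inverse-polynomial accuracy and large polynomial instances, so constant accuracy remains open. It would also be interesting to know how the picture changes with a constant number of worlds, or when the principal's utility depends on the world.

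## References

- Arieli, I., Babichenko, Y., 2019. Private Bayesian persuasion. *Journal of Economic Theory* 182.
- Arieli, I., Babichenko, Y., Sandomirskiy, F., Tamuz, O., 2021. Feasible joint posterior beliefs. *Journal of Political Economy* 129.
- Arora, S., Hazan, E., Kale, S., 2012. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing* 8.
- Aumann, R., 1976. Agreeing to disagree. *Annals of Statistics* 4.
- Boodaghians, S., Brakensiek, J., Hopkins, S., Rubinstein, A., 2020. Smoothed complexity of 2-player Nash equilibria. *FOCS*. arXiv:2007.10857.
- Castiglioni, M., Celli, A., Gatti, N., 2023. Public Bayesian persuasion: being almost optimal and almost persuasive. *Algorithmica* 85.
- Chandra, A., Kozen, D., Stockmeyer, L., 1981. Alternation. *Journal of the ACM* 28.
- Dughmi, S., Xu, H., 2017. Algorithmic persuasion with no externalities. *EC*.
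- Feigenbaum, J., Koller, D., Shor, P., 1995. A game-theoretic classification of interactive complexity classes. *Structure in Complexity Theory*.
- Gale, D., Shapley, L., 1962. College admissions and the stability of marriage. *American Mathematical Monthly* 69.
- Gutoski, G., Wu, X., 2013. Parallel approximation of min-max problems. *Computational Complexity* 22.
- Kamenica, E., Gentzkow, M., 2011. Bayesian persuasion. *American Economic Review* 101.
- Peng, K., Garg, N., 2024. Wisdom and foolishness of noisy matching markets. arXiv:2402.16771.
- Ronen, A., Ravi, S.S., Kraus, S., 2026. Robustness of stable matchings when attributes and salience determine preferences. arXiv:2602.04115.
- Rubinstein, A., 1989. The electronic mail game: strategic behavior under "almost common knowledge". *American Economic Review* 79.
- Shaki, J., Gan, J., Kraus, S., 2025. Persuading stable matching. arXiv:2511.04846.
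- Shamir, A., 1992. IP = PSPACE. *Journal of the ACM* 39.
- Spielman, D., Teng, S.-H., 2004. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM* 51.

## A Omitted Proofs

### Proof of Lemma 5.2

Every PSPACE language has a public-coin interactive proof with perfect completeness and soundness $1/2$ (Shamir, 1992). Let the prover finish by supplying the gate values of the verifier's circuit, and insert dummy moves. We obtain a game with $k$ moves $(q_i,r_i)$, where $q_i$ is a fair coin and $r_i$ is the prover's one-bit reply. The prover wins if the moves satisfy a 3-CNF formula. She can always win in the Yes case, and she loses with probability at least $1/2$ in the No case. We may assume that $k$ is at least $4$ and at least the input length.

**Reduction.** Let $K=k+2$ and $W=\{1,\dots,K\}\times\{0,1\}$. We call $j$ the *stage* of $(j,q)$. Let $X_j$ be $A$ for even $j$ and $B$ for odd $j$. The propositions are $(i,v)$ with $1\le i\le k$ and $v\in\{0,1\}^2\cup\{\bot\}$, so $m=5k$. A proposition with $v\ne\bot$ is *a move at $i$*.

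A rule whose one condition is $\mathrm{Meet}(\varnothing)$ forces the other condition. A rule with $\mathrm{Avoid}(\pi)$ expresses an implication from holding $\pi$. So we can impose the following, for all $i\le k$.

1. $X_{i+1}$ holds a move at $i$ or holds $(i,\bot)$.
2. If $X_{i+1}$ holds the move $(q,r)$ at $i$, then $X_i$ holds that move, holds no other move at $i$, and accepts the indicator of $(i,1-q)\in W$.
3. If $X_{i+1}$ holds $(i,\bot)$, then $X_i$ accepts the indicator of the stages $j\ge i+2$.
4. For each clause, $X_{k+1}$ holds $(k,\bot)$ or a move that satisfies the clause.
5. Both sides accept the zero cost. For $1\le j<K$ and each bit $q$, side $X_j$ accepts $d_{j,q}=\frac12\mathbf 1\{\text{stage }j\}-\mathbf 1\{(j+1,q)\}$.

**The Yes case.** Play a winning strategy, and toss two extra coins $q_{k+1},q_{k+2}$. Draw $j$ uniformly from $\{1,\dots,K\}$ and set $w=(j,q_j)$. Give side $X_j$ *depth* $j$ and the other side depth $j-1$. A side of depth $d$ holds the played move at each $i\le d$ and $(i,\bot)$ for each $i>d$. It accepts every cost with nonpositive mean given its depth and propositions. These means remain nonpositive given its label alone.

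Rules 1 and 4 clearly hold. The depth of $X_i$ has the parity of $i$, and a side of depth $d$ knows that the stage is $d$ or $d+1$. So in rule 2, $X_i$ has depth at least $i$ and knows $q_i$. In rule 3 it has depth at most $i$. Both rules follow. Finally, at depth $1\le d<K$ the two stages are equally likely and $q_{d+1}$ is uniform. This gives rule 5 for $j=d$, and the side's other costs in rule 5 vanish on both stages. At depths $0$ and $K$ all its costs in rule 5 vanish.

**The No case.** Let $\mathrm{loss}(h)$ be the prover's least probability of losing after a history $h$ of moves. Let $\mathrm{loss}(h,q)$ be the same quantity once the next coin is $q$. For complete $h$, put $\mathrm{loss}(h,q)=\mathrm{loss}(h)$. Then $\mathrm{loss}(h)$ is the average of $\mathrm{loss}(h,q)$ over $q$. Extending $h$ by a move $(q,r)$ gives a loss of at least $\mathrm{loss}(h,q)$.

For $1\le j<K$, call a label of $X_j$ *$j$-sound* if it holds exactly one move $(q_i,r_i)$ at each $i\le\min(j,k)$ and, when $j\le k$, accepts the indicator of $(j,1-q_j)$. These moves form its history $h$. Put $y_{j,q}(L)=\mathrm{loss}(h,q)$ if $L$ is $j$-sound, and $y_{j,q}(L)=1$ otherwise. Also put $y_{0,q}=y_{K,q}=0$.

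For $L$ viable for $X$, define
$$5K\,\varphi_{X,L}=\sum_{1\le j<K,\ X_j=X}\ \sum_q y_{j,q}(L)\,d_{j,q}\ +\ \big(\text{sum of the indicators that }L\text{ accepts}\big).$$
There are fewer than $5K$ terms and $L$ accepts the zero cost, so $\varphi_{X,L}$ is a convex combination of accepted costs. Let $\Phi(1,q)=\mathrm{loss}(\varnothing,q)/(5K)$, and let $\Phi=0$ at other stages. Its mean is at least $1/(10K^2)\ge m^{-2}$.

Fix a compatible pair and a point $(j,q)\in W$. Let $L$ be the label of $X_j$ and $L'$ the other label. The $d$-terms contribute
$$\tfrac12\big(y_{j,0}(L)+y_{j,1}(L)\big)-y_{j-1,q}(L').\tag{3}$$
We need a total of at least $\mathrm{loss}(\varnothing,q)$ if $j=1$, and at least $0$ otherwise. This is immediate if an accepted indicator equals $1$ at $(j,q)$, so assume that none does.

By rules 1 and 3, $X_{i+1}$ holds a move at $i$, and does not hold $(i,\bot)$, for each $i\le j-2$. By rule 2, whenever $X_{i+1}$ holds a move at $i$, both labels hold that move and no other move at $i$. There are three cases.

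- If $j=K$, then $L'$ is $(k+1)$-sound, and its history wins by rule 4. So (3) is $0$.
- If $j<K$ and $L$ is not $j$-sound, the first term of (3) is $1$, which suffices.
- If $j<K$ and $L$ is $j$-sound with history $h$, the first term is $\mathrm{loss}(h)$. Let $h'$ be the first $j-1$ moves of $h$. For $j=k+1$ we have $h'=h$. For $j\le k$, the indicator accepted by $L$ forces $q=q_j$. Either way, $\mathrm{loss}(h)\ge\mathrm{loss}(h',q)$, which settles $j=1$. For $j\ge2$, rule 2 makes $L'$ a $(j-1)$-sound label with history $h'$, so (3) is nonnegative. ∎

### Proof of Theorem 6.1

Let a circuit define a relation $E\subseteq\{0,1\}^k\times\{0,1\}\times\{0,1\}^k$. A set $U$ of *positions* in $\{0,1\}^k$ is *closed* if, for all $z\in U$ and both bits $q$, some $z'\in U$ has $(z,q,z')\in E$.

Deciding whether a nonempty closed set exists is EXP-hard. Indeed, EXP equals alternating polynomial space (Chandra, Kozen and Stockmeyer, 1981). Take as positions the configurations of such a machine, with binary branching and a bounded step counter. A universal configuration leads to its $q$-th successor, and an existential one leads to either successor. An accepting one leads to the initial configuration. Rejecting, timed-out and invalid positions lead nowhere.

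If the machine accepts, the configurations from which it accepts in time form a nonempty closed set. Conversely, backward induction on the counter shows that it accepts from every member of a closed set. Following successors shows that a nonempty closed set contains the initial configuration.

**Reduction.** Build a 3-CNF formula $\psi$ on $m$ variables, with $m$ large. The variables comprise two positions $z_1,z_2$, four flags $w(h,q)$ for $h\in\{1,2\}$ and $q\in\{0,1\}$, and gate variables. The formula expresses that $w(h,q)=1$ implies $(z_h,q,z_{3-h})\in E$. Let $I_1$ and $I_2$ index the bits of $z_1$ and $z_2$, and let $I_3=\{1,\dots,m\}$. Put
$$\kappa=\frac{1-2\epsilon}4,\qquad\rho=\frac{\kappa^3}{512},\qquad\eta=\frac\rho3,\qquad\alpha=\frac\kappa{8m},\qquad\gamma=\frac{\alpha\eta}4.$$

The base worlds are $\iota_1,\iota_2,0,1,\dots,m$, and $\Omega$ has $\lceil\gamma^{-38}\rceil$ copies of each. Set $\delta=1/(2|\Omega|)\le\gamma$. Let $t$ be the indicator of the base worlds $0,\dots,m$. For $i\ge1$, let $f_i$ be $m$ times the indicator of base world $i$.

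Side $A$ contains five *hubs*, numbered $0,\dots,4$. A *check* is a list of one or two entries $(h,\ell)$, each consisting of a hub and a function with $|\ell|\le4m$. Its intended meaning is that $\ell(p_h)\le0$ for some entry. The checks are:

- **(C1)** $(0,1-t)\vee(h,t)$ and $(h,1-t)\vee(0,t)$, for $h\in\{1,2,3\}$.
- **(C2)** $(0,t-f_i)\vee(h,f_i)$ and $(h,t-f_i)\vee(0,f_i)$, for $h\in\{1,2,3\}$ and $i\in I_h$.
- **(C3)** $\big(0,\ t-\sum_{i\text{ positive}}f_i-\sum_{i\text{ negated}}(t-f_i)\big)$, for each clause of $\psi$.
- **(C4)** $(h,\ t/4-f_{w(h,q)})$, for $h\in\{1,2\}$ and both bits $q$.
- **(C5)** $(4,\ \rho-t)$.

Side $B$ contains one *relay* for each check in (C1), and $|\Omega|^2$ relays for every other check. Each hub and each relay has its own *mate* on the opposite side. There are two further agents $a_0\in A$ and $b_0\in B$. The principal gets $1$ for the pair $(a_0,b_0)$ and $0$ for other pairs. Let $M^*$ match $a_0$ with $b_0$ and every hub and relay with its mate.

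The base values are as follows. Unspecified ones are $0$, and all lie in $[0,1]$.

- Hubs and relays value their mates at $\kappa$.
- For an entry $(h,\ell)$, hub $h$ values each relay of that check at $\kappa+\epsilon+\alpha\ell-2\gamma$. For (C1), replace $\epsilon$ here by $2\epsilon$.
- A relay of a one-entry check values its hub at $1$.
- A relay of a two-entry check values its first and second hubs at $(2\epsilon,1)$ in $\iota_1$. For (C1), it does so in $\iota_2$ as well. Elsewhere it values them at $(1,2\epsilon)$.
- A mate values its partner in $M^*$ at $1$, and whichever of $a_0,b_0$ is on the opposite side at $1-\kappa$.
- Agents $a_0$ and $b_0$ value each other at $\kappa$ and all opposite-side mates at $1$.

**Claim (1).** *With probability $1-o(1)$, if $\mathrm{OPT}_\gamma>0$ then a nonempty closed set exists.*

By Observation 2.3 and a union bound, the following fails with probability at most $\exp(O(|\Omega|\log|\Omega|))(3/4)^{|\Omega|^2}=o(1)$. For every check outside (C1) and all beliefs of its hubs, some relay $y$ of the check has $\xi_{hy}(p_h)\ge-\gamma$ for each of those hubs.

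Consider an outcome of a $\gamma$-stable policy that matches $a_0$ with $b_0$. A mate separated from its partner in $M^*$ would block with $a_0$ or $b_0$, as both gains would be at least $1-\kappa-2\epsilon=3\kappa$. So the matching is $M^*$. From now on we condition on $M^*$ being selected.

In every world, the gains of a two-entry relay from its hubs sum to at least $1+2\epsilon-2\kappa-4\epsilon=2\kappa$. A one-entry relay gains at least $3\kappa$ from its hub. So every relay always gains more than $\gamma$ from one of its hubs, and that hub must gain at most $\gamma$ from it.

Apply this to the relay $y$ above, or to the single relay in (C1). The hub's gain is at least $\alpha\ell(p_h)-3\gamma$, since the noise on its mate is at most $\epsilon$. Hence *in every outcome, every check has an entry with $\ell(p_h)\le\eta$*.

By (C1), either hubs $0,\dots,3$ all have $t(p_h)\le\eta$, or all have $t(p_h)\ge1-\eta$. Call the latter outcomes *active*. Averaging (C5) gives $\mathbb Et\ge\rho-\eta>\eta$, so active outcomes exist.

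In an active outcome, say that a hub *reads* $0$ at $i$ if $f_i(p_h)\le\eta$, and reads $1$ if $f_i(p_h)\ge t(p_h)-\eta$. These are mutually exclusive. By (C2), hubs $0$ and $h$ both read a bit at each $i\in I_h$, and the bits agree. So hub $0$ reads a full assignment, and hubs $1$ and $2$ read its positions $z_1$ and $z_2$. The assignment satisfies $\psi$, since a violated clause would give a value of at least $1-4\eta>\eta$ in (C3).

Let $U$ be the set of positions ever read by hub $1$ or hub $2$. Suppose hub $h$ sometimes reads $z$. The event $\mathcal E$ that the outcome is active with $z_h=z$ is determined by the signal of hub $h$, and also by that of hub $0$. Therefore, for $w=w(h,q)$, (C4) gives
$$\mathbb E[f_w(p_0)\mid\mathcal E]=\mathbb E[f_w(\omega)\mid\mathcal E]=\mathbb E[f_w(p_h)\mid\mathcal E]\ge\frac{1-\eta}4-\eta>\eta.$$
So hub $0$ reads $w(h,q)=1$ in some outcome in $\mathcal E$. There, $(z,q,z_{3-h})\in E$ and $z_{3-h}\in U$. Thus $U$ is closed.

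**Claim (2).** *If a nonempty closed set exists, then $\mathrm{OPT}\ge1/|\Omega|$ with probability $1-o(1)$.*

Call a world *pinned* if two conditions hold. First, the noise of each hub and each (C1) relay on its mate is at least $\epsilon-\gamma$. Second, the noise in both directions between each (C1) relay and its hubs is at most $-\epsilon+\gamma$. These conditions involve $11+24=35$ noise entries, so a world is pinned with probability at least $\gamma^{35}$.

A world is *$j$-favorable* for a (C2) relay if the relay's noise is at least $\epsilon-\kappa/4$ on its mate and at most $-\epsilon+\kappa/4$ on its $j$-th hub. This has probability at least $\kappa^2/16$.

By Chernoff–Hoeffding bounds, with probability $1-o(1)$ the following hold for every base world.

- It has at least $\gamma^{-3}/2$ pinned copies.
- Every noise entry other than those $35$ averages to within $\gamma$ of $0$ over these copies.
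- For each (C2) relay and each $j$, at least a $\kappa^2/32$ fraction of these copies is $j$-favorable.

For each position in the closed set and each bit, choose a successor in the set. Let $\nu$ be a stationary distribution of the walk that follows fair bits. We define a distribution over worlds and signals.

With probability $1-\rho$ the mode is *idle*, and the base world is uniform on $\{\iota_1,\iota_2\}$. Otherwise the mode is *active*. In that case draw $z\sim\nu$, and draw $h\in\{1,2\}$ and a bit $q$ uniformly. Let $\chi$ be a satisfying assignment in which $z_h=z$, the position $z_{3-h}$ is the chosen $q$-successor, and $w(h,q)$ is the only flag set. Draw base world $i\ge1$ with probability $\chi_i/m$, and base world $0$ otherwise. In either mode, the world is a uniformly random pinned copy of the base world.

The matching is $M^*$. Hubs $0,\dots,3$ and the (C1) relays learn the mode. In active mode, hubs $0$ and $3$ learn $\chi$, while hubs $1$ and $2$ learn $z_1$ and $z_2$ respectively. The signals of (C2) relays are given below, and all other agents get a constant signal.

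In idle mode, hubs $0,\dots,3$ have $t=f_i=0$. In active mode they have $t=1$, and $f_i=\chi_i$ for each bit that they know. By stationarity, an active hub $h\in\{1,2\}$ has $f_{w(h,q)}=1/4$. Hub $4$ has $t=\rho$. So every check has an entry with $\ell(p_h)\le0$. Each hub's belief is uniform over the pinned copies of each base world. Its gain from a relay of an entry $(h,\ell)$ is therefore at most $\alpha\ell(p_h)$. Its gain from every other agent is nonpositive.

It remains to make each relay refuse a hub whose entry is positive. For a (C1) relay, this is the hub that it values at $2\epsilon$ in the current mode. Its gain from that hub is at most $2\gamma-\kappa<0$.

A (C2) check has a positive entry only in active mode, and then exactly one. Send its relay the signal $j$ when entry $j$ is positive, and also in the $j$-favorable copies of $\iota_j$. Otherwise send a blank signal. In those copies its gain from its $j$-th hub is at most $-\kappa/2$, and it is always at most $2$. So its gain on signal $j$, multiplied by the probability of that signal, is at most
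$$-\frac{1-\rho}2\cdot\frac{\kappa^2}{32}\cdot\frac\kappa2+2\rho\le0.$$

Finally, every mate gains at most $2\gamma-\kappa<0$ from any agent other than its partner. The same bound holds for the gain of $a_0$ from a relay. This covers all pairs. Scale the distribution by $1/|\Omega|$ and apply Observation 3.2 to obtain the claim. The two claims prove the theorem. ∎

### Proof of Corollary 6.2

Apply the construction to the relation $z'=z+1\pmod{2^k}$, whose only nonempty closed set contains every position. Claim (2) gives $\mathrm{OPT}>0$. By the proof of Claim (1), under any stable policy with positive utility, every position is read by hub $1$ or hub $2$. One of them reads at least $2^{k-1}$ positions, and distinct positions require distinct signals. ∎
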